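# Synchronization and damage spreading in MALA-within-Gibbs samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two runs of a Markov chain Monte Carlo sampler that share their random numbers *synchronize* if they approach each other. Tong, Morzfeld and Marzouk used synchronization to obtain a dimension independent convergence rate for MALA-within-Gibbs on sparse, block-wise log-concave targets. We ask when synchronization actually occurs. We first show that block-wise log-concavity is the exact threshold for a family of Gaussian targets on random regular graphs. On one side of it, two runs synchronize in logarithmic time. On the other side, they stay macroscopically apart for a time exponential in the dimension, however small the fixed step size, although the sampler has a dimension independent spectral gap. The reflection-maximal coupling used for unbiased estimation fails in the same way. We then show that on lattices, and on all graphs of subexponential growth, there is no such transition: strong log-concavity implies synchronization at a dimension independent rate, uniformly over the blocks.

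**Keywords:** couplings, damage spreading, high-dimensional distributions, Markov chain Monte Carlo

## 1. Introduction

A Markov chain Monte Carlo (MCMC) sampler turns a starting point and a stream of random numbers into a trajectory. One can run it twice, from different starting points but with the same stream. If the two runs approach each other, we say that they synchronize. Synchronization proves convergence, because one of the runs may be stationary. It is also a computational tool, since unbiased estimators are built from pairs of chains that are brought together and made to meet [15].

Tong, Morzfeld and Marzouk [22] used synchronization to study the Metropolis adjusted Langevin algorithm (MALA) within a Gibbs cycle. Their rate is independent of dimension if the target has sparse conditional structure and is *block-wise log-concave*. The latter condition requires the log-density to remain concave when all interactions between blocks are given their worst possible sign. It is introduced in [22] as a means of controlling the analysis, and ordinary log-concavity is suggested as a preferable assumption.

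Our question is when two runs of MALA-within-Gibbs synchronize at a step size that does not depend on dimension. There is good reason to expect that strong log-concavity suffices. Without the accept/reject step, the difference of two runs on a Gaussian target follows an under-relaxed Gauss–Seidel iteration, which converges for every positive definite precision matrix. Moreover, a small step size makes rejections as rare as one likes.

We show in Section 3.1 that this expectation is wrong. For Gaussians on random regular graphs, the synchronization time jumps from logarithmic to exponential exactly where block-wise log-concavity is lost. The sampler keeps a dimension independent spectral gap across this point. In Section 3.2 we show that the expectation is correct, also for non-Gaussian targets, if the graph of conditional dependencies grows subexponentially. Earlier work is discussed in Section 4 and practical consequences in Section 5.

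## 2. Notation, assumptions, and background

We consider targets $\pi\propto e^{-U}$ on $\mathbb R^n$, and split the state into $m$ blocks, $x=(x_1,\dots,x_m)$.

### 2.1 Notation

We write $g_j=\nabla_{x_j}U$, and $\nabla^2_{ij}U$ for the blocks of the Hessian. The Euclidean norm of a block is $|x_j|$, and $\|x\|_r$ is the $\ell^r$ norm of $(|x_1|,\dots,|x_m|)$. For a random state, $\mathbb E|x|$ is the vector with entries $\mathbb E|x_j|$. Matrix norms without a subscript are Euclidean operator norms.

The blocks are the vertices of a graph $G$ with graph distance $\operatorname{dist}$. The set $B(J,r)$ consists of the vertices within distance $r$ of $J$, and $\mathcal I_j=B(j,1)$.

### 2.2 Assumptions

The following two assumptions are in force throughout.

**Assumption 2.1 (Sparse conditional structure).** Each block has dimension at most $q$, each $\mathcal I_j$ has at most $S$ elements, and $\nabla^2_{ij}U=0$ for $i\notin\mathcal I_j$.

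**Assumption 2.2 (Strong log-concavity).** We have $\lambda I\preceq\nabla^2U\preceq LI$ with $\lambda>0$, and each $\nabla^2_{ij}U$ is $L'$-Lipschitz. The mode of $\pi$ is placed at the origin.

Following [22], we call $\pi$ *block-wise log-concave* if there is a symmetric $m\times m$ matrix $H\preceq-\lambda_HI$, with $\lambda_H>0$, such that
$$-\nabla^2_{jj}U\preceq H_{jj}I,\qquad \|\nabla^2_{ij}U\|\le H_{ij}\quad(i\ne j).$$
In [22], $H$ may depend on $x$, which makes no difference for Gaussians. That paper also assumes that each $g_j$ is bounded. On $\mathbb R^n$ this is incompatible with block-wise log-concavity, which forces $g_j$ to grow linearly, so we do not assume it.

### 2.3 Background: MALA-within-Gibbs and its couplings

An *update* of block $j$ with step size $\tau$ uses a standard Gaussian $\xi$ and an independent uniform variable $V$ on $[0,1]$.

1. Let $y$ be the state obtained from $x$ by adding $h=-\tau g_j(x)+\sqrt{2\tau}\,\xi$ to block $j$.
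2. Replace $x$ by $y$ if $V\le e^{\ell}$, where
$$\ell=U(x)-U(y)+\frac{|h+\tau g_j(x)|^2-|h-\tau g_j(y)|^2}{4\tau}.$$

A *sweep* updates the blocks $1,\dots,m$ in turn. The labeling of the blocks is arbitrary in all our results. We denote two chains after $k$ sweeps by $x^k$ and $z^k$, and put $\Delta^k=x^k-z^k$.

In the *synchronous coupling*, which is the coupling of [22], both chains use the same $\xi$ and $V$.

The *reflection-maximal coupling* [15] also shares $V$, but tries to make the two proposals equal. We need it only for scalar blocks. Let $u$ be the proposal mean of the first chain minus that of the second, divided by $\sqrt{2\tau}$, and let $\varphi$ be the standard normal density. The second chain uses the noise $\tilde\xi=\xi+u$ with probability $\min\{1,\varphi(\xi+u)/\varphi(\xi)\}$, and $\tilde\xi=-\xi$ otherwise.

A *standard coupling* uses one of these two rules at each update, and the choice may depend on the past in any way. This includes the strategy of running synchronously until the chains are close and then attempting to meet.

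## 3. Synchronization and its failure

We first record that the conclusion of [22, Theorem 3.6] holds under our assumptions. All proofs are in the appendix.

**Proposition 3.1.** Let $\pi$ be block-wise log-concave and let $\delta\in(0,1)$. There is a $\tau_0>0$, independent of $m$, such that for $\tau\le\tau_0$ the synchronous coupling satisfies
$$\big\|\mathbb E|\Delta^k|\big\|_2\le\big(1-(1-\delta)\lambda_H\tau\big)^k\,\big\|\mathbb E|\Delta^0|\big\|_2 .$$

### 3.1 A sharp transition on random regular graphs

Let $G$ be $d$-regular with $d\ge3$. Let $W$ be a symmetric matrix with entries $\pm1$ on the edges of $G$ and zero elsewhere. We consider scalar blocks and the target
$$\pi=\mathcal N(0,A^{-1}),\qquad A=I+aW,\qquad 0<a<1. \tag{3.1}$$
The entrywise smallest admissible $H$ is $-I+a|W|$, whose largest eigenvalue is $ad-1$. Hence **$\pi$ is block-wise log-concave if and only if $a<1/d$.**

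We fix $d$ and $a$ and let $m$ grow. A vertex is *tree-like* if the ball of radius $\frac1{10}\log_{d-1}m$ around it induces a tree.

**Assumption 3.2 (Locally tree-like expanders).**

(i) For each $\varepsilon>0$ there is a $\rho>0$ such that, for large $m$, every set $J$ with $|J|\le\rho m$ satisfies $|B(J,1)|\ge(d-1-\varepsilon)|J|$.

(ii) At most $\sqrt m$ vertices are not tree-like.

(iii) $A\succeq\lambda I$, with $\lambda>0$ independent of $m$.

We use (i) for a single $\varepsilon$, determined by $d$ and $a$. A uniformly random $d$-regular graph satisfies it with probability tending to one [13, Theorem 4.16]. The same is true of (ii), because the expected number of cycles of length $l$ is $O((d-1)^l)$.

If $W$ is the adjacency matrix, its smallest eigenvalue is at least $-2\sqrt{d-1}-o(1)$ with probability tending to one [12]. So (iii) holds for all $a<1/(2\sqrt{d-1})$, a range that extends beyond $1/d$. One can also choose the signs so that $\|W\|=O(\sqrt{d\log^3d})$ [5]. With $a=2/d$ and large $d$, the condition number of $A$ is then arbitrarily close to one.

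**Theorem 3.3.** Consider the targets (3.1) under Assumption 3.2. There are constants $\tau_0,\nu>0$, independent of $m$, such that the following hold for all $\tau\le\tau_0$.

(a) If $a<1/d$, the synchronous coupling satisfies
$$\mathbb E\|\Delta^k\|_1\le e^{-(1-ad)\tau k/2}\,\mathbb E\|\Delta^0\|_1 .$$

(b) Let $a>1/d$ and $m\ge\tau^{-\nu}$, and let $x^0,z^0$ be independent draws from $\pi$. For every standard coupling, with probability at least $1-\exp(-\tau^\nu m)$,
$$\max_{k\le l\le k+\tau^{-2}}\|\Delta^l\|_1\ge\tau^\nu m\qquad\text{for all }k\le\exp(\tau^\nu m).$$
For the synchronous coupling we also have $\mathbb E\|\Delta^k\|_1\ge\tau^\nu m$ for all such $k$.

In case (b), the meeting time is thus exponentially large in $m$ for every fixed small step size. Also, for the synchronous coupling, $\|\mathbb E|\Delta^k|\|_2$ starts at order $\sqrt m$ and stays above $\tau^\nu\sqrt m$ for exponentially many sweeps. Proposition 3.1 therefore becomes false if block-wise log-concavity is replaced by strong log-concavity.

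The mechanism is the following. Now and then one chain accepts while the other rejects, which creates a discrepancy of size about $\sqrt\tau$ at one vertex. Over $T/\tau$ sweeps, this discrepancy is spread by $e^{-TA}$. Its $\ell^2$ norm decays. Its $\ell^1$ norm grows like $e^{(ad-1)T}$, because signs cannot cancel on a tree. The frequency of new disagreements is governed by an $\ell^1$ norm, so for $ad>1$ the disagreements multiply.

The failure is not caused by slow convergence of the sampler.

**Proposition 3.4.** Let $\pi$ be as in (3.1) with $A\succeq\lambda I$, let $0<\tau\le1$, and let $P$ be the transition operator of one sweep. There is a $\beta>0$, depending only on $\tau,d,\lambda$, such that $\operatorname{Var}_\pi(Pf)\le(1-\beta)\operatorname{Var}_\pi(f)$ for all $f\in L^2(\pi)$.

### 3.2 Dimension independent synchronization on lattices

The mechanism above needs exponentially many vertices within a given distance. We measure the growth of $G$ by
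$$Z(\theta)=\max_j\sum_ie^{-\theta\operatorname{dist}(i,j)} .$$
Suppose that balls of radius $r$ have at most $e^{o(r)}$ vertices, uniformly in $m$, as they do on lattices. Then $Z(\theta)$ is bounded independently of $m$ for every $\theta>0$.

**Theorem 3.5.** Let Assumptions 2.1 and 2.2 hold, and let $\delta\in(0,1)$. There are $\theta,p,c>0$, depending only on $S,q,\lambda,L,L',\delta$, with the following property. If $\tau\le cZ(\theta)^{-8}$, then for every $r\in[1,\infty]$ the synchronous coupling satisfies
$$\big\|\mathbb E|\Delta^k|\big\|_r\le Z(\theta)\,\big(1-(1-\delta)\lambda\tau\big)^k\,\Big\|\big(\mathbb E\big[\Omega_j|\Delta_j^0|\big]\big)_j\Big\|_r ,$$
where
$$\Omega_j=\Big(1+\sum_ie^{-\theta\operatorname{dist}(i,j)}\big(|x_i^0|+|z_i^0|\big)\Big)^p .$$
In particular, if $x^0$ is deterministic and $z^0\sim\pi$, then
$$\max_j\mathbb E|\Delta^k_j|\le C_*\big(1-(1-\delta)\lambda\tau\big)^k,$$
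where $C_*$ depends only on $\|x^0\|_\infty$, $Z(\theta)$, $\tau$ and the constants above.

On a lattice, the number of sweeps needed to make every block accurate therefore does not grow with $m$. The theorem covers the Gaussian field with exponential covariance of [22, Section 3.2] for all correlation lengths and block sizes. It does not cover the Cox process studied there, whose Hessian is unbounded.

Since $Z(\theta)\le m$, a step size of order $m^{-8}$ gives synchronization on any graph. So a polynomial relation between $m$ and $\tau$ is needed in Theorem 3.3(b).

As an illustration, take (3.1) with $d=6$ and $W$ the adjacency matrix. On a periodic triangular lattice we have $W\succeq-3I$, so Theorem 3.5 applies for $a<1/3$. Table 1 compares this lattice with a random 6-regular graph. On both graphs, each variable is conditionally Gaussian with variance one and mean $-a$ times the sum of its six neighbors.

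| | $a<1/6$ | $1/6<a<1/(2\sqrt5)$ |
|---|---|---|
| Triangular lattice | $O(\log m)$ | $O(\log m)$ |
| Random 6-regular graph | $O(\log m)$ | at least $e^{cm}$ |

*Table 1. Number of sweeps until $\mathbb E\|\Delta^k\|_1\le1$, for the synchronous coupling with a small fixed step size and independent stationary starts.*

## 4. Discussion of couplings in high dimensions

The closest work is [22]. Proposition 3.1 is its theorem under different regularity assumptions, and our proof follows its strategy. The idea of controlling a synchronous coupling by Lipschitz bounds on the acceptance probability appears in Eberle [11]. Our Lemma A.1 makes such a bound uniform in the state, although the gradient is unbounded.

Convergence of coordinate-wise samplers under log-concavity has since been proved without couplings. Entropy contraction for the random-scan Gibbs sampler is shown in [3], and a spectral gap for random-scan Metropolis-within-Gibbs in [21]. Such results describe the law of one chain. Theorem 3.3 and Proposition 3.4 show that a pair of chains can behave very differently. The proof of Proposition 3.4 is a routine adaptation of the detectability lemma [2].

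For exact Gibbs updates on Gaussian targets, Ceriani, Pandolfi and Zanella [6] bound the meeting time of a two-step coupling by the relaxation time, up to logarithmic factors. Theorem 3.3 rules out such a bound for standard couplings of Metropolis-adjusted Langevin updates.

Papp and Sherlock [18] show, through a scaling limit, that common random numbers fail to contract full-dimensional random walk Metropolis chains, even for a standard Gaussian. That failure comes from a single high-dimensional accept/reject decision. In our setting every decision is one-dimensional and product targets synchronize. The failure is collective, and it begins at a critical interaction strength. For discrete chains, Kumar and Ramesh [16] showed that rapid mixing does not guarantee an efficient Markovian coupling.

In statistical physics, the persistence of a difference between runs with common random numbers is called *damage spreading*. Transitions inside the rapidly mixing phase have been observed numerically for spin glasses and hard spheres [4, 14, 19]. We know of no earlier proof of such a transition for a Langevin-based sampler.

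The critical condition is familiar from other contexts. For Gaussians with scalar blocks, block-wise log-concavity is walk-summability [17]. It is also the condition of Chazan and Miranker [7] for the convergence of asynchronous linear solvers.

Finally, slow growth of the graph has been used for the unadjusted Langevin algorithm [8] and for gradient bounds on the Langevin semigroup [10]. Theorem 3.5 is a counterpart with accept/reject steps and sequential updates. Its proof uses exponential weights in the manner of Combes and Thomas [9].

## 5. Practical considerations

A long meeting time need not indicate slow convergence of MALA-within-Gibbs. Neither a small condition number nor a high acceptance rate excludes this problem. In Theorem 3.3(b) the condition number can be close to one, and the rejection probability is $O(\tau)$ from every state, by Lemma A.1. Reducing the step size helps only once it is polynomially small in the dimension.

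For smooth, strongly log-concave targets, our results give two safeguards. One is block-wise log-concavity, and the other is a spatial graph. The models at risk are those with frustrated interactions on expanding networks. Our constants are not optimized, and we make no claim about the dimension at which the effect becomes visible in simulations.

## 6. Conclusion

Whether two runs of MALA-within-Gibbs synchronize depends on the geometry of the conditional dependencies. On graphs of subexponential growth, strong log-concavity is enough. For the Gaussians (3.1) on random regular graphs, block-wise log-concavity is the exact threshold, and beyond it the standard couplings take exponential time while the spectral gap stays bounded below. We have not treated the critical value $a=1/d$, and our lower bound does not concern couplings outside the standard class.

## References

[1] Y. Amit, Convergence properties of the Gibbs sampler for perturbations of Gaussians, *Ann. Statist.* 24 (1996).

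[2] A. Anshu, I. Arad and T. Vidick, Simple proof of the detectability lemma and spectral gap amplification, *Phys. Rev. B* 93 (2016).

[3] F. Ascolani, H. Lavenant and G. Zanella, Entropy contraction of the Gibbs sampler under log-concavity, arXiv:2410.00858.

[4] E. P. Bernard, C. Chanal and W. Krauth, Damage spreading and coupling in Markov chains, *EPL* 92 (2010).

[5] Y. Bilu and N. Linial, Lifts, discrepancy and nearly optimal spectral gap, *Combinatorica* 26 (2006).

[6] P. M. Ceriani, A. Pandolfi and G. Zanella, Linear-cost unbiased posterior estimates for crossed effects and matrix factorization models via couplings, arXiv:2410.08939.

[7] D. Chazan and W. Miranker, Chaotic relaxation, *Linear Algebra Appl.* 2 (1969).

[8] Y. Chen, X. Cheng, J. Niles-Weed and J. Weare, Convergence of unadjusted Langevin in high dimensions: delocalization of bias, arXiv:2408.13115.

[9] J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* 34 (1973).

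[10] T. Cui, S. Liu and X. T. Tong, Stein's method for marginals on large graphical models, arXiv:2410.11771.

[11] A. Eberle, Error bounds for Metropolis–Hastings algorithms applied to perturbations of Gaussian measures in high dimensions, *Ann. Appl. Probab.* 24 (2014).

[12] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, *Mem. Amer. Math. Soc.* 195 (2008).

[13] S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, *Bull. Amer. Math. Soc.* 43 (2006).

[14] K. Hukushima and W. Krauth, Damage spreading and coupling in spin glasses and hard spheres, arXiv:2410.05544.

[15] P. E. Jacob, J. O'Leary and Y. F. Atchadé, Unbiased Markov chain Monte Carlo methods with couplings, *J. R. Stat. Soc. B* 82 (2020).

[16] V. S. A. Kumar and H. Ramesh, Coupling vs. conductance for the Jerrum–Sinclair chain, *Random Structures Algorithms* 18 (2001).

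[17] D. M. Malioutov, J. K. Johnson and A. S. Willsky, Walk-sums and belief propagation in Gaussian graphical models, *J. Mach. Learn. Res.* 7 (2006).

[18] T. P. Papp and C. Sherlock, Scalable couplings for the random walk Metropolis algorithm, arXiv:2211.12585.

[19] L. Péron and L. Budzynski, Perfect sampling of Ising spin glasses with bounding chains, arXiv:2610.37300.

[20] G. O. Roberts and J. S. Rosenthal, Geometric ergodicity and hybrid Markov chains, *Electron. Commun. Probab.* 2 (1997).

[21] C. Secchi and G. Zanella, Spectral gap of Metropolis-within-Gibbs under log-concavity, arXiv:2509.26175.

[22] X. T. Tong, M. Morzfeld and Y. M. Marzouk, MALA-within-Gibbs samplers for high-dimensional distributions with sparse conditional structure, *SIAM J. Sci. Comput.* 42 (2020), arXiv:1908.09429.

## Appendix A. Proofs

The proofs are arranged in four parts.

i) In Section A.1 we bound the effect of a single accept/reject step.

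ii) In Sections A.2–A.4 we study how a Gaussian chain responds to a perturbation, how often the two chains split, and how far the splits spread.

iii) In Section A.5 a martingale argument combines these estimates to prove Theorem 3.3(b).

iv) In Sections A.6 and A.7 we prove Proposition 3.4 and Theorem 3.5.

The positive constants $C,c$ may change from line to line. They depend on the constants in the relevant assumptions and on $\delta$, but never on $m$, $\tau$ or the state. We always take $\tau$ smaller than a constant of this kind. Primes denote values at the end of a sweep, and $e_j$ is the $j$-th unit vector. We abbreviate
$$[y]_j=\sum_{i\in\mathcal I_j}|y_i|,\qquad\text{so that}\qquad\|[y]\|_r\le S\|y\|_r .$$

### A.1 Block updates (proof of Proposition 3.1)

Fix a block $j$ and the noise $\xi$. Regard the proposed increment $h$ and the rejection probability $\chi=1-\min\{1,e^\ell\}$ as functions of the state. The block moves by $h-\varrho$, where
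$$\varrho(x)=h(x)\,\mathbf 1\{V>1-\chi(x)\}.$$

**Lemma A.1.** For all states $x,z$:

(1) $\chi(x)\le C\tau|\xi|^2$, and $|h(x)|\le C\sqrt\tau|\xi|$ whenever $\chi(x)>0$.

(2) $\mathbb E_V|\varrho(x)-\varrho(z)|\le C\tau^{3/2}(1+|\xi|^3)\,[x-z]_j$.

*Proof.* Let $K_t$ be the value of $\nabla^2_{jj}U$ at $x+t(y-x)$, and put $w=g_j(y)-g_j(x)=\int_0^1K_th\,dt$. Expanding the squares in $\ell$ and using Taylor's formula gives
$$\ell=\int_0^1t\,h^TK_th\,dt-\sqrt{\tau/2}\;\xi^Tw-\frac\tau4|w|^2. \tag{A.1}$$
Since $|w|\le L|h|$, for $\tau\le\lambda/L^2$ we get
$$\ell\ge\frac\lambda4|h|^2-L\sqrt\tau\,|\xi||h|.$$
Thus $\ell\ge-C\tau|\xi|^2$, and $\ell<0$ forces $|h|\le C\sqrt\tau|\xi|$. This proves (1).

By (A.1), $h$ and $\chi$ depend only on the blocks in $\mathcal I_j$, so we may assume that $x$ and $z$ agree elsewhere. The map $h$ is $\tau L$-Lipschitz, and each $K_t$ is $C$-Lipschitz in $x$. The local Lipschitz constant of $\ell$ is therefore at most
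$$C\big(|h|+\sqrt\tau|\xi|\big)\big(|h|+\tau\big).$$
On the open set $\{\chi>0\}$ this is at most $C\tau(1+|\xi|^2)$, by (1). Since $\chi$ is continuous and vanishes off this set, it is globally Lipschitz with that constant.

Assume $\chi(x)\ge\chi(z)$. Then
$$\mathbb E_V|\varrho(x)-\varrho(z)|=\chi(z)\,|h(x)-h(z)|+\big(\chi(x)-\chi(z)\big)|h(x)| .$$
This vanishes if $\chi(x)=0$. Otherwise (1) bounds $|h(x)|$ and $\chi(z)$, and (2) follows. ∎

By (1), the displacement $s=h-\varrho$ of the block always satisfies
$$|s+\tau g_j(x)|\le C\sqrt\tau\,|\xi|. \tag{A.2}$$

Now consider one synchronous sweep from given states $x,z$, with $\Delta=x-z$. Let $x^{(j)},z^{(j)},\Delta^{(j)}$ be the values just before update $j$. Let $K^{(j)}$ be the average of $\nabla^2U$ over the segment from $z^{(j)}$ to $x^{(j)}$. Then
$$\Delta'_j=\Delta_j-\tau\sum_{i\in\mathcal I_j}K^{(j)}_{ji}\Delta_i^{(j)}+\eta_j,\qquad \eta_j=\varrho(z^{(j)})-\varrho(x^{(j)}). \tag{A.3}$$
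Put $t_j=\mathbb E|\Delta_j'-\Delta_j|$. Each $\Delta^{(j)}_i$ equals $\Delta_i$ or $\Delta_i'$, so Lemma A.1(2) gives
$$\mathbb E|\eta_j|\le C\tau^{3/2}\big([\Delta]_j+[t]_j\big),\qquad t_j\le C\tau\big([\Delta]_j+[t]_j\big). \tag{A.4}$$
In particular $\|t\|_r\le C\tau\|\Delta\|_r$. These bounds also hold for an incomplete sweep. The only properties of the noises $\xi_j$ that they use are independence and bounded third moments.

*Proof of Proposition 3.1.* Average also over the states at the start of the sweep, and let $v=\mathbb E|\Delta|$. Then (A.4) holds with $v$ in place of $\Delta$, so $\|t\|_2\le C\tau\|v\|_2$. Since $\|I-\tau K^{(j)}_{jj}\|\le1+\tau H_{jj}$, (A.3) gives
$$\mathbb E|\Delta_j'|\le\big((I+\tau H)v\big)_j+C\tau[t]_j+C\tau^{3/2}[v]_j .$$
The matrix $I+\tau H$ is symmetric with nonnegative entries. Its norm is therefore its largest eigenvalue, which is at most $1-\lambda_H\tau$. So one sweep multiplies $\|v\|_2$ by at most $1-\lambda_H\tau+C\tau^{3/2}$. ∎

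### A.2 Response to a perturbation (proof of Theorem 3.3(a))

In Sections A.2–A.6 the target is (3.1). Put $\gamma=ad-1$. The norm of $e^{-tA}$ on $\ell^1$ is at most $e^{\gamma t}$. Now $K^{(j)}=A$, and $e^{-\tau A}=I-\tau A+O(\tau^2)$ on $\ell^1$. So (A.3) and (A.4) give, for a synchronous sweep,
$$\mathbb E\|\Delta'-e^{-\tau A}\Delta\|_1\le C\tau^{3/2}\|\Delta\|_1,\qquad \mathbb E\|\Delta'\|_1\le\big(e^{\gamma\tau}+C\tau^{3/2}\big)\|\Delta\|_1. \tag{A.5}$$
For $\gamma<0$, this proves Theorem 3.3(a).

From here to the end of Section A.5, let $\gamma>0$. Define
$$\nu_1=\max\{1,5/\gamma\},\qquad k_*=\lceil\nu_1\tau^{-1}\log(1/\tau)\rceil,\qquad T=k_*\tau .$$
For small $\tau$ we have $e^{\gamma T}\ge\tau^{-5}$, $e^{-T}\le\tau$, $\sqrt\tau\,T\le1$ and $k_*\le\tau^{-2}$. By (A.5), the synchronous coupling satisfies
$$\mathbb E\|\Delta^{k+l}\|_1\le Ce^{\gamma\tau l}\,\mathbb E\|\Delta^k\|_1\qquad(0\le l\le k_*). \tag{A.6}$$

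Run a single chain for $k_*$ sweeps, and let $y(n)$ be its state after $n$ updates. Define
$$\Phi_n(y)=\begin{cases}\mathbb E[\,y(k_*m)-y(m)\mid y(n)=y\,],&1\le n\le m,\\ \mathbb E[\,y(k_*m)\mid y(n)=y\,],&m<n\le k_*m.\end{cases}$$

**Lemma A.2.** Each $\Phi_n$ is $Ce^{\gamma T}$-Lipschitz on $\ell^1$. For $n\le m$ and all $y,v$,
$$\|\Phi_n(y+v)-\Phi_n(y)-e^{-TA}v\|_1\le C\sqrt\tau\,Te^{\gamma T}\|v\|_1 .$$

*Proof.* Couple the chains from $y+v$ and $y$ synchronously. By (A.4), the rest of the current sweep changes their difference by at most $C\tau\|v\|_1$ in expected $\ell^1$ norm. The Lipschitz bound then follows from (A.6).

Let $n\le m$, and let $v^l$ be the difference at the end of sweep $l$. Then
$$v^{k_*}-e^{-TA}v=e^{-(T-\tau)A}\big(v^1-e^{-\tau A}v\big)+\sum_{l=1}^{k_*-1}e^{-(k_*-l-1)\tau A}\big(v^{l+1}-e^{-\tau A}v^l\big).$$
By (A.5) and (A.6), the expected $\ell^1$ norm of this is at most $C(\tau+k_*\tau^{3/2})e^{\gamma T}\|v\|_1$. The subtracted term $y(m)$ contributes at most $\mathbb E\|v^1\|_1\le2\|v\|_1$, which is absorbed because $e^{\gamma T}\ge\tau^{-5}$. ∎

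### A.3 The probability of a split

Consider an update of vertex $j$ under a standard coupling, and condition on the past. Let $g=(Ax)_j$ and $\tilde g=(Az)_j$ at the current states. Let $s,\tilde s$ be the two displacements, and put $\zeta=s-\tilde s$.

The update is *calm* if $|g|,|\tilde g|\le\tau^{-1/4}$. It is a *split* if
$$|s|\le4\sqrt\tau,\qquad|\tilde s|\le4\sqrt\tau,\qquad|\zeta|\ge\sqrt\tau/2 .$$

**Lemma A.3.** We always have $\frac\tau2|g-\tilde g|\le|\mathbb E\zeta|\le2\tau|g-\tilde g|$. For a calm update, $\mathbb P(\text{split})\ge\tau\,\mathbb E|\zeta|$.

*Proof.* The variable $s$ is the displacement of a MALA step for $\mathcal N(0,1)$ from the point $g$. Its log acceptance ratio is $\ell=-\tau h(h+2g)/4$. Let $\zeta^\circ$ be the value that $\zeta$ would take under the synchronous rule with the same $\xi$ and $V$. Lemma A.1(2) for this one-dimensional target gives
$$\mathbb E|\zeta^\circ+\tau(g-\tilde g)|\le C\tau^{3/2}|g-\tilde g| .$$
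The mean $\mathbb E\zeta$ does not depend on the coupling, so the first claim follows. We also get $\mathbb E|\zeta^\circ|\le2\tau|g-\tilde g|$. Now let the update be calm.

*The synchronous rule.* Let $\mathcal E$ be the event that $|\xi|\in[1,2]$ and exactly one of the two synchronous proposals is accepted. On $\mathcal E$ both proposed increments have length in $[\sqrt\tau,3\sqrt\tau]$, so $\mathcal E$ implies a split.

By symmetry, assume $g\ge|\tilde g|$, and fix $\xi\in[1,2]$. As a function of the starting point $v\in[-\tau^{-1/4},\tau^{-1/4}]$, the quantity $-\ell$ has derivative
$$\tfrac\tau2\big((1-\tau)h-\tau v\big)\ge\tfrac14\tau^{3/2}.$$
It lies in $(0,1)$ when $v\ge0$. Hence $\chi$ is nondecreasing on this interval, and
$$\chi(g)-\chi(\tilde g)\ge c\tau^{3/2}\big(g-\max\{\tilde g,0\}\big)\ge\tfrac c2\tau^{3/2}|g-\tilde g| .$$
Therefore $\mathbb P(\mathcal E)\ge c\tau^{3/2}|g-\tilde g|\ge\tau\,\mathbb E|\zeta^\circ|$.

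*The reflection-maximal rule.* Put $\bar u=\min\{1,|u|\}$. If $\operatorname{sign}(u)\xi\in[1,2]$, the noise is reflected with probability at least $1-e^{-|u|}$. Both proposals are then accepted with probability at least $1-C\tau$, which gives a split. Thus
$$\mathbb P(\text{split})\ge c\bar u. \tag{A.7}$$

Next, $\mathbb E|\tilde\xi-\xi|\le C\bar u$. This is clear for $|u|\ge1$. For $|u|<1$, the expectation is at most $|u|+2\int|v|\,|\varphi(v)-\varphi(v+u)|\,dv\le C|u|$.

Let $\alpha(h)$ be the acceptance probability of the second chain as a function of its proposed increment. Where $\ell<0$, we have $(h+\tilde g)^2=\tilde g^2+4|\ell|/\tau$, and so
$$|h\,\alpha'(h)|=\tfrac\tau2|h(h+\tilde g)|\,e^\ell\le(4|\ell|+\tau\tilde g^2)e^{\ell}\le C .$$
Hence $h\mapsto h\mathbf 1\{V\le\alpha(h)\}$ is $C$-Lipschitz as a map into $L^1(dV)$. It follows that $\mathbb E|\zeta-\zeta^\circ|\le C\sqrt\tau\,\bar u$.

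If $\mathcal E$ occurs and $|\zeta-\zeta^\circ|\le\sqrt\tau/2$, there is a split. Markov's inequality gives
$$\mathbb P(\text{split})\ge c\tau^{3/2}|g-\tilde g|-C\bar u.$$
Together with (A.7), this yields $\mathbb P(\text{split})\ge c(\tau^{3/2}|g-\tilde g|+\bar u)$. The claim follows because $\mathbb E|\zeta|\le2\tau|g-\tilde g|+C\sqrt\tau\,\bar u$. ∎

### A.4 The spread of many splits

Put $R=\lceil(2ad+1)T\rceil$, which is $O(\log(1/\tau))$. Choose $\varepsilon>0$, depending only on $d$ and $a$, so that
$$\Big(1-\frac\varepsilon{d-1}\Big)^R\ge\tau^{1/4}.$$
Take $\rho$ from Assumption 3.2(i). Choose $\nu_2\ge4$, depending only on $d$ and $a$, so that $2\tau^{\nu_2}(d+1)^R\le\rho$ for small $\tau$. Set
$$N=\lceil\tau^{\nu_2}m\rceil .$$
We take the exponent $\nu$ of the theorem so large that $m\ge\tau^{-\nu}$ implies
$$R\le\tfrac1{10}\log_{d-1}m,\qquad\tau^{-1/4}\sqrt m\le N\le2\tau^{\nu_2}m .$$

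**Lemma A.4.** Fix a constant $C_1$. For small $\tau$ there is a number $\kappa>0$ with the following property. Let $J$ be a set of $N$ tree-like vertices, and let vectors $D^j$, $j\in J$, satisfy
$$\|D^j-c_je^{-TA}e_j\|_1\le C_1\tau Te^{\gamma T}\qquad\text{with}\qquad|c_j|\ge\sqrt\tau/4 .$$
Then
$$\kappa\cdot\#\{i:\max_{j\in J}|D_i^j|\ge\kappa\}\ge2\tau e^{\gamma T}N .$$

*Proof.* Consider the continuous-time simple random walk with jump rate $ad$ on the $d$-regular tree. Let $\mathsf p(l)$ be the probability that at time $T$ it sits at a given vertex at distance $l$ from its start.

The function $\mathsf p$ is nonincreasing. Indeed, let $v$ be the neighbor of $v'$ on the way back to the start. A walk that ends at $v$ or $v'$ must first hit $v$. After that, $v$ is at least as likely as $v'$ at every time, by the Cauchy–Schwarz inequality and the symmetry of the tree.

Let $\Pi$ be Poisson with mean $adT$. Then $\mathbb P(\Pi>R)\le e^{(e-1)adT-R}\le\tau$. A sphere of radius $l$ has at most $2(d-1)^l$ vertices, so some $r_*\le R$ satisfies
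$$(d-1)^{r_*}\mathsf p(r_*)\ge\frac1{4(R+1)}\ge\frac cT .$$
Define $\kappa=\sqrt\tau\,e^{\gamma T}\mathsf p(r_*)/8$.

We have $e^{-TA}=e^{\gamma T}\,\mathbb E(-W/d)^\Pi$. For tree-like $j$, the walks of length at most $R$ from $j$ correspond to walks on the tree. All such walks from $j$ to $i$ carry the same sign, since each crosses the edges of the geodesic an odd number of times and all other edges an even number of times. Hence
$$\sum_{i\in B(j,R)}\Big(e^{\gamma T}\mathsf p(\operatorname{dist}(i,j))-|(e^{-TA})_{ij}|\Big)_+\le2\tau e^{\gamma T}.$$
By the monotonicity of $\mathsf p$ and the hypothesis on $D^j$,
$$\sum_{i\in B(j,r_*)}\big(2\kappa-|D^j_i|\big)_+\le C\tau Te^{\gamma T}\qquad(j\in J).$$
Every $i\in B(J,r_*)$ with $\max_j|D_i^j|<\kappa$ contributes at least $\kappa$ to one of these $N$ sums.

Since $|B(J,R)|\le(d+1)^RN\le\rho m$, we may apply Assumption 3.2(i) $r_*$ times. This gives $|B(J,r_*)|\ge\tau^{1/4}(d-1)^{r_*}N$. Altogether,
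$$\kappa\cdot\#\{i:\max_j|D_i^j|\ge\kappa\}\ge\kappa|B(J,r_*)|-C\tau Te^{\gamma T}N\ge\Big(\frac{c\tau^{3/4}}T-C\tau T\Big)e^{\gamma T}N .$$
The bracket exceeds $2\tau$ for small $\tau$, because $T=O(\log(1/\tau))$. ∎

### A.5 Splits sustain themselves (proof of Theorem 3.3(b))

Sweep $k$ leads from time $k$ to time $k+1$. Call an update *good* if it is calm and its vertex is tree-like. Let $N_k$ be the number of splits at good updates in sweep $k$. Let $\Gamma_k$ be the sum of $\mathbb E[\,|\zeta|\mid\text{past}\,]$ over all updates of that sweep.

Put $\nu_3=2\nu_2+2\gamma\nu_1+3$. We call an event *likely* if it fails with probability at most $C\exp(-\tau^{\nu_3}m)$.

We use Azuma's inequality for conditionally sub-Gaussian increments in the following form. Suppose a martingale starts at zero and has one increment for each of at most $k_*m$ updates, bounded by $Ce^{\gamma T}(1+|\xi|+|\tilde\xi|)$. Then its final value exceeds $N$ in modulus with probability at most
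$$2\exp\Big(-\frac{cN^2}{k_*m\,e^{2\gamma T}}\Big).$$
It is therefore likely to be at most $N$ in modulus.

**First step: updates that are not good are negligible.** Let $Q(x)=\sum_i(|x_i|-\tau^{-1/8})_+$. Under $\pi$ each $x_i$ has variance at most $1/\lambda$, so $\mathbb E_\pi Q\le Cm\exp(-c\tau^{-1/4})\le N/2$. The function $Q$ is $\sqrt m$-Lipschitz, and Gaussian concentration gives $\pi(Q>N)\le\exp(-\lambda N^2/(8m))$. Both chains are stationary. So, for each $k$, it is likely that $Q\le N$ at all of $x^k,x^{k+1},z^k,z^{k+1}$.

Let $y_i$ be the largest modulus of the $i$-th entries of these four vectors. At the update of $j$ we have $|g|,|\tilde g|\le[y]_j$. If this update is not calm, then $[y]_j>\tau^{-1/4}\ge2(d+1)\tau^{-1/8}$, and hence
$$[y]_j\le2\sum_{i\in\mathcal I_j}(y_i-\tau^{-1/8})_+ .$$
The right-hand sides sum to at most $8(d+1)N$. There are also at most $\sqrt m$ calm updates that are not good. So it is likely that, in sweep $k$,
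$$\sum_{\text{not good}}\big(1+|g|+|\tilde g|\big)\le CN. \tag{A.8}$$

**Second step: without splits, the difference hardly moves.** By (A.2),
$$\big||\zeta|-\tau|g-\tilde g|\big|\le C\sqrt\tau\,(|\xi|+|\tilde\xi|).$$
Apply Azuma's inequality to the centered variables $|\zeta|$, and to the centered indicators of splits at good updates. Use Lemma A.3 for the good updates and (A.8) for the others. It is then likely that
$$\|\Delta^{k+1}-\Delta^k\|_1\le\Gamma_k+N,\qquad\Gamma_k\le\tau^{-1}(N_k+N)+CN .$$
In particular, it is likely that the following implication holds:
$$N_k<N\quad\Longrightarrow\quad\Gamma_k\le3N/\tau\ \text{ and }\ \|\Delta^{k+1}-\Delta^k\|_1\le3N/\tau. \tag{A.9}$$

**Third step: it is likely that $N_0\ge N$.** The vector $A\Delta^0$ has law $\mathcal N(0,2A)$. Its entries have variance $2$ and mean modulus larger than $1.1$. By Gaussian concentration, it is likely that $\|A\Delta^0\|_1\ge m$.

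At the update of $j$ in sweep $0$, the number $g-\tilde g$ differs from $(A\Delta^0)_j$ by at most $[\Delta^1-\Delta^0]_j$. If $N_0<N$, then Lemma A.3 and (A.9) give
$$m\le\frac2\tau\Gamma_0+(d+1)\|\Delta^1-\Delta^0\|_1\le C\tau^{-2}N\le C\tau^2m .$$
This is impossible for small $\tau$.

**Fourth step: many splits cause many later splits.** Fix $k$, and number the updates after time $k$ by $n=1,\dots,k_*m$. Let $\mathcal F_n$ be the joint history up to update $n$, and let $x(n),z(n)$ be the states after it. Consider the vector martingale
$$M_n=\mathbb E\big[\Delta^{k+k_*}-\Delta^{k+1}\mid\mathcal F_n\big],\qquad D_n=M_n-M_{n-1}.$$
Each chain is Markov with respect to the joint history. Therefore
$$D_n=\Psi_n-\mathbb E[\Psi_n\mid\mathcal F_{n-1}],\qquad\Psi_n=\Phi_n(x(n))-\Phi_n(z(n)),$$
whichever coupling rules are used later.

By (A.2), $x(n)$ is within $C\sqrt\tau|\xi|$ in $\ell^1$ of an $\mathcal F_{n-1}$-measurable vector, and likewise for $z(n)$. The Lipschitz bound of Lemma A.2 gives
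$$\|D_n\|_1\le Ce^{\gamma T}(1+|\xi|+|\tilde\xi|). \tag{A.10}$$

For $j\le m$, update $j$ concerns vertex $j$. Apply the second bound of Lemma A.2 with $v=se_j$ and with $v=\tilde se_j$. With expectations conditional on $\mathcal F_{j-1}$, we get
$$\big\|D_j-(\zeta-\mathbb E\zeta)\,e^{-TA}e_j\big\|_1\le C\sqrt\tau\,Te^{\gamma T}\big(|s|+|\tilde s|+\mathbb E|s|+\mathbb E|\tilde s|\big).$$
At a calm split, the last bracket is at most $C\sqrt\tau$. Also, by Lemma A.3,
$$|\zeta-\mathbb E\zeta|\ge\sqrt\tau/2-4\tau^{3/4}\ge\sqrt\tau/4.$$
If $N_k\ge N$, Lemma A.4 therefore applies to $N$ of the increments, and
$$\kappa\cdot\#\{i:\max_n|D_{n,i}|\ge\kappa\}\ge2\tau e^{\gamma T}N. \tag{A.11}$$

It remains to show that the other increments do not cancel these. Let $\sigma_i$ be the first $n\ge0$ with $|M_{n,i}|\ge\kappa/2$. Every $i$ counted in (A.11) has $\sigma_i\le k_*m$. Define predictable vectors by $\psi_{n,i}=\operatorname{sign}(M_{\sigma_i,i})\mathbf 1\{\sigma_i<n\}$. Then
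$$\|M_{k_*m}\|_1\ge\sum_{i:\,\sigma_i\le k_*m}\operatorname{sign}(M_{\sigma_i,i})\,M_{k_*m,i}\ge\frac\kappa2\,\#\{i:\sigma_i\le k_*m\}+\sum_n\psi_n^TD_n .$$
By (A.10) and Azuma's inequality, the last sum is likely to be at least $-N$. So it is likely that
$$N_k\ge N\quad\Longrightarrow\quad\|\Delta^{k+k_*}-\Delta^{k+1}\|_1\ge(\tau e^{\gamma T}-1)N\ge(\tau^{-4}-1)N. \tag{A.12}$$

**Fifth step: iteration.** Take $\nu\ge\nu_3+1$. By a union bound, with probability at least $1-\exp(-\tau^\nu m)$ we have $N_0\ge N$, and (A.9) and (A.12) hold for all $k\le\exp(\tau^\nu m)+2k_*$. We work on this event.

Let $k\le\exp(\tau^\nu m)$. Suppose that $N_k\ge N$ but $N_l<N$ for all $k<l<k+k_*$. Then (A.9) gives $\|\Delta^{k+k_*}-\Delta^{k+1}\|_1\le3\tau^{-3}N$, contradicting (A.12). By induction, for every $k\le\exp(\tau^\nu m)$ there is an $l\in[k,k+k_*)$ with $N_l\ge N$. For this $l$ we have $\|\Delta^{l+1}-\Delta^l\|_1\ge\sqrt\tau N/2$. Hence
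$$\max_{k\le l\le k+k_*}\|\Delta^l\|_1\ge\sqrt\tau N/4\ge\tau^\nu m,$$
which is the first claim.

The event has probability at least $1-e^{-1}$. For the synchronous coupling, (A.6) therefore yields
$$c\sqrt\tau N\le\sum_{l=k}^{k+k_*}\mathbb E\|\Delta^l\|_1\le Ck_*e^{\gamma T}\,\mathbb E\|\Delta^k\|_1 .$$
Since $k_*e^{\gamma T}\le C\tau^{-2-\gamma\nu_1}$ and $\nu>\nu_3$, the second claim follows. ∎

### A.6 The spectral gap (proof of Proposition 3.4)

For MALA on $\mathcal N(0,1)$, (A.2) is valid for all $\tau\le1$. It gives the drift condition $\mathbb E|x'|\le(1-\tau)|x|+C$. Accepted moves have a positive continuous density, so the chain is irreducible and aperiodic, and compact sets are small. The chain is thus geometrically ergodic. It is also reversible, so its operator has norm $b=b(\tau)<1$ on centered square integrable functions [20, Theorem 2.1].

Norms in this section are those of $L^2(\pi)$. Let $P_j$ be the update of vertex $j$, and let $Q_jf=f-\mathbb E_\pi[f\mid x_i,\,i\ne j]$. Then
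$$\|P_jf\|^2\le\|f\|^2-(1-b^2)\|Q_jf\|^2,\qquad\|P_jf-f\|\le2\|Q_jf\| .$$
Take a centered $f_0$, and put $f_j=P_jf_{j-1}$. The contraction $P_i$ commutes with $Q_j$ unless $i$ is a neighbor of $j$. Following $\|Q_jf_i\|$ from $i=j-1$ to $i=m$, we find
$$\|Q_jf_m\|\le2\sum_{i\in\mathcal I_j}\|Q_if_{i-1}\| .$$
A Gaussian whose precision matrix has unit diagonal and satisfies $A\succeq\lambda I$ obeys $\lambda\operatorname{Var}_\pi f\le\sum_j\|Q_jf\|^2$ [1, Theorem 1]. Consequently
$$\lambda\|f_m\|^2\le4(d+1)^2\sum_i\|Q_if_{i-1}\|^2\le\frac{4(d+1)^2}{1-b^2}\big(\|f_0\|^2-\|f_m\|^2\big).$$
This proves the claim for $P_m\cdots P_1$, and hence for its adjoint $P$. ∎

### A.7 Contraction under subexponential growth (proof of Theorem 3.5)

Call nonnegative weights $w$ *$\vartheta$-slow* if $w_i\le e^\vartheta w_j$ for all adjacent $i,j$. Write $wy$ for the vector with blocks $w_jy_j$. For $\vartheta\le2$, and for any average $K$ of Hessians of $U$,
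$$\|w[y]\|_2\le e^2S\,\|wy\|_2,\qquad\|w(I-\tau K)y\|_2\le(1-\lambda\tau+C\vartheta\tau)\|wy\|_2. \tag{A.13}$$
We use the second bound only for positive weights. It holds because conjugation by $w$ multiplies each nonzero block $K_{ji}$ by $w_j/w_i=1+O(\vartheta)$.

We will fix $p\ge1$ first, then $\theta$ with $(p+1)\theta$ small, and finally $\tau$. The constants in (A.13)–(A.15) do not depend on $p$, on $\delta$, or on $\theta\le1$. Write $Z=Z(\theta)$ and define
$$\langle y\rangle_j=\Big(\sum_ie^{-2\theta\operatorname{dist}(i,j)}|y_i|^2\Big)^{1/2},\qquad X_j=\tau^{3/4}\big(\langle x\rangle_j+\langle z\rangle_j\big),$$
$$\omega_j=(1+X_j)^p,\qquad b_j=\frac{X_j}{1+X_j},\qquad F_j=\langle\omega\Delta\rangle_j .$$
The weights $X$ and $b$ are $\theta$-slow, and $\omega$ is $p\theta$-slow. We show that $F$ contracts in expectation. The factor $\omega$ is needed because, far from the mode, the Hessian can change substantially within one sweep.

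Consider one sweep from given $x,z$, and let $\Xi_j=\sum_ie^{-\theta\operatorname{dist}(i,j)}|\xi_i|$.

**First step: the weights.** By (A.2),
$$|x_j'-x_j+\tau g_j(x)|\le\tau L[x'-x]_j+C\sqrt\tau|\xi_j|.$$
Moreover, $\nabla U(x)$ equals an average of Hessians applied to $x$. So (A.13) gives, for small $\theta$ and $\tau$,
$$\langle x'-x\rangle_j\le C\tau\langle x\rangle_j+C\sqrt\tau\,\Xi_j,\qquad\langle x'\rangle_j\le(1-\lambda\tau/2)\langle x\rangle_j+C\sqrt\tau\,\Xi_j. \tag{A.14}$$
The same holds for $z$. Thus $1+X_j'\le(1+X_j)(1-\lambda\tau b_j/2+C\tau^{5/4}\Xi_j)$, and
$$\omega_j'\le\omega_j\,e^{-p\lambda\tau b_j/2}\,Y_j,\qquad Y_j=\exp(Cp\tau^{5/4}\Xi_j).$$

**Second step: freezing the Hessian.** Let $K$ be the average of $\nabla^2U$ over the segment from $z$ to $x$. The block $\nabla^2_{ji}U$ depends only on the variables in $\mathcal I_j$. By (A.14),
$$\|K^{(j)}_{ji}-K_{ji}\|\le\min\big\{2L,\;L'([x'-x]_j+[z'-z]_j)\big\}\le C_0b_j+C\sqrt\tau\,\Xi_j. \tag{A.15}$$
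Inserting this in (A.3) gives $|\Delta_j'|\le\beta_j+\epsilon_j$, where
$$\beta_j=|((I-\tau K)\Delta)_j|+C_0\tau b_j[\Delta]_j,\qquad\epsilon_j=C\tau^{3/2}\Xi_j[\Delta]_j+\tau L[\Delta'-\Delta]_j+|\eta_j| .$$
The numbers $\beta_j$ are not random. Fix a vertex $o$, and put $w_j=e^{-\theta\operatorname{dist}(o,j)}\omega_j$. Bounding the $\ell^2$ norm of the random part by its $\ell^1$ norm, we obtain
$$F_o'\le\Big(\sum_jw_j^2e^{-p\lambda\tau b_j}\beta_j^2\Big)^{1/2}+\sum_jw_j\big((Y_j-1)\beta_j+Y_j\epsilon_j\big). \tag{A.16}$$

**Third step: the deterministic part.** Fix $p=\max\{1,2e^2SC_0/\lambda\}$. From now on constants may depend on $p$. Since $\beta_j=|\Delta_j|+O(\tau)[\Delta]_j$,
$$e^{-p\lambda\tau b_j}\beta_j^2\le|((I-\tau K)\Delta)_j|^2+\tau b_j\big(2C_0|\Delta_j|[\Delta]_j-p\lambda|\Delta_j|^2\big)+C\tau^2[\Delta]_j^2 .$$
Multiply by $w_j^2$ and sum over $j$. For $(p+1)\theta\le1$, the weights $w\sqrt b$ are 2-slow. By the Cauchy–Schwarz inequality, (A.13) and the choice of $p$, the middle terms have a nonpositive sum.

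The weights $w$ are $(p+1)\theta$-slow. By (A.13), the first term of (A.16) is therefore at most
$$\big(1-\lambda\tau+C(p+1)\theta\tau+C\tau^2\big)F_o\le\big(1-(1-\delta/2)\lambda\tau\big)F_o,$$
once $\theta$ and $\tau$ are small enough.

**Fourth step: the random part.** We have $Y_j=\prod_i\exp(c_i|\xi_i|)$ with $0\le c_i\le1$ and $\sum_ic_i\le C\tau^{5/4}Z\le1$. Hence $\mathbb EY_j\le1+C\tau^{5/4}Z$.

Under the probability measure with density $Y_j/\mathbb EY_j$, the noises are still independent with bounded third moments, and the uniform variables are unchanged. So (A.4) holds under this measure. Let $t$ be the corresponding vector. Applying (A.13) with the weights $e^{-\theta\operatorname{dist}(j,i)}\omega_i$ to the second inequality of (A.4) gives $\langle\omega t\rangle_j\le C\tau F_j$.

For any $y$ we have $\omega_j[y]_j\le C\langle\omega y\rangle_j$. The mean of $\Xi_j$ under the new measure is at most $CZ$. It follows that
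$$\omega_j\,\mathbb E[Y_j\epsilon_j]\le C\tau^{3/2}ZF_j,\qquad\omega_j\beta_j\,\mathbb E[Y_j-1]\le C\tau^{5/4}ZF_j .$$

**Fifth step: iteration.** We have shown that
$$\mathbb EF_o'\le\big(1-(1-\delta/2)\lambda\tau\big)F_o+C\tau^{5/4}Z\sum_je^{-\theta\operatorname{dist}(o,j)}F_j .$$
The symmetric matrix with entries $e^{-\theta\operatorname{dist}(o,j)}$ has norm at most $Z$ on every $\ell^r$. If $\tau\le cZ^{-8}$ with $c$ small, then $C\tau^{1/4}Z^2\le\delta\lambda/2$. Taking expectations and iterating, we get
$$\|\mathbb EF^k\|_r\le\big(1-(1-\delta)\lambda\tau\big)^k\,\|\mathbb EF^0\|_r .$$
Finally, $|\Delta^k_o|\le F_o^k$ and $F_o^0\le\sum_je^{-\theta\operatorname{dist}(o,j)}\Omega_j|\Delta_j^0|$. This proves the main inequality.

For the last assertion, let $z\sim\pi$. All moments of $\pi$ are finite. By stationarity and the second bound in (A.14), the $L^{p+1}$ norm of $\langle z\rangle_j$, and hence of $|z_j|$, is at most $CZ/\sqrt\tau$. Minkowski's inequality then bounds $\mathbb E[\Omega_j|\Delta_j^0|]$ in terms of $\|x^0\|_\infty$, $Z$ and $\tau$, uniformly in $j$. The assertion is now the case $r=\infty$. ∎
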